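# The Worst-Case Strength of Valid Inequalities for Quadratic Optimisation with Domain Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2021, Galli and Letchford derived several families of valid inequalities for quadratic optimisation with domain constraints. We ask how much these, or any other, inequalities can add to the semidefinite bound. Suppose that each of the $n\ge2$ domains is the real line with one bounded open interval removed, and that the objective is convex, with minimum value zero at the midpoints of these intervals. We show that the worst-case ratio between the optimum and the semidefinite bound is exactly $1/(1-\cos(\pi/n))$. For rank-one constraints, this replaces the bound $27n^2/\pi$ of Luo, Sidiropoulos, Tseng and Zhang by the best possible one. On the same instances, gap inequalities and lifted Boros–Hammer inequalities together gain a factor of at most $4/3$, and inequalities in $k\ge3$ variables gain at most $1/(1-\cos(\pi/k))$. Finally, if the minimiser is off-centre, or the variables are semi-continuous, then all of Galli and Letchford's families together can close an arbitrarily small part of the integrality gap, even with two variables.

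**Keywords:** mixed-integer nonlinear programming, cutting planes, semidefinite programming, plank theorems

## 1 Introduction

Buchheim & Wiegele [5] introduced the problem

$$\min\left\{x^TQx+c^Tx:\ x_i\in D_i\ (i=1,\ldots,n)\right\},$$

in which each domain $D_i$ is a closed set of reals. Following Galli & Letchford [9], we call it *quadratic programming with domain constraints* (QPDC). They studied the convex set

$$C=\operatorname{cl\,conv}\left\{(x,Y):\ x_i\in D_i\ (i=1,\ldots,n),\ Y=xx^T\right\},$$

and derived several families of valid inequalities for it. Some of these exploit a *gap* in $D_i$, that is, a bounded open interval that misses $D_i$ but has both ends in $D_i$.

In this paper, we measure how much can be gained from gaps. The basic case is the one in which each domain is the real line minus a single gap, since inequalities that are valid there are valid for all domains having those gaps. We call such an instance *centred* if the objective is convex and is minimised over $\mathbb R^n$ at the vector of midpoints of the gaps. After shifting and scaling each variable, and subtracting a constant, a centred instance becomes

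$$\min\left\{x^TQx:\ |x_i|\ge1\ (i=1,\ldots,n)\right\},\tag{1}$$

with $Q$ positive semidefinite (psd). The semidefinite bound of [5] is then

$$\mathrm{SDP}(Q)=\inf\left\{Q\bullet Y:\ Y\text{ psd},\ y_{ii}\ge1\ (i=1,\ldots,n)\right\}.$$

For $n\ge2$, define

$$\rho_n=\frac1{1-\cos(\pi/n)}=\frac{1}{2\sin^2(\pi/2n)}.$$

Thus $\rho_2=1$, $\rho_3=2$, $\rho_4=2+\sqrt2$, and $\rho_n\sim2n^2/\pi^2$. Our results are as follows.

- On centred instances, no valid inequalities can improve $\mathrm{SDP}(Q)$ by more than the factor $\rho_n$. This factor is best possible for every $n\ge2$ (Theorem 1).
- On centred instances, all gap inequalities and all "internal" liftings of Boros–Hammer facets together gain at most $4/3$. If we also add every valid inequality in $k\ge3$ variables, the gain is at most $\rho_k$. Both factors are best possible (Theorem 2). As a result, these inequalities can close as little as $O(k^2/n^2)$ of the integrality gap. This remains so when large bounds are put on the variables and the "stretched" inequalities are added (Corollary 3).
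- With an off-centre minimiser, or with semi-continuous variables, the families in [9] carry no guarantee at all, even for $n=2$ and a strictly convex objective (Propositions 3 and 4).

Section 2 recalls earlier work. Section 3 determines the largest possible gain, and Section 4 the gain from the known inequalities. Section 5 gives the two-variable examples, and Section 6 lists some open questions.

We write $Q\bullet Y$ for $\sum_{i,j}q_{ij}y_{ij}$, $\operatorname{tr}$ for the trace and $\|\cdot\|$ for the Euclidean norm. The *lift* of $x$ is $(x,xx^T)$. We identify a quadratic inequality in $x$ with its linearisation in $(x,Y)$. The linearisation is valid for $C$ if and only if the quadratic inequality holds at every feasible $x$. The *integrality gap* is always measured from the continuous relaxation, in which each $D_i$ is replaced by its convex hull.

## 2 Literature Review

### 2.1 Valid inequalities for QPDC

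The inequalities in [9] can be put into three groups.

- *Box inequalities.* We use this name for all quadratic inequalities that hold on the product of the convex hulls of the domains. They include the psd inequalities $(v^Tx-s)^2\ge0$, the McCormick inequalities, and the stretched Boolean quadric inequalities of [9] (see also [6]). They also include the more recent inequalities of Anstreicher & Puges [1].
- *Gap inequalities* [8]. These take the form $(v^Tx-s)(v^Tx-t)\ge0$, where $s<t$ and no feasible $x$ has $s<v^Tx<t$. The inequality is *simple* if $v^Tx=x_i$ and $(s,t)$ is a gap in $D_i$.
- *Internal inequalities.* Take a set $M$ of at least two indices, and scale so that $(0,1)$ is a gap in $D_i$ for each $i\in M$. Let $p$ be a multilinear quadratic such that $p(x)\ge0$ defines a facet of the Boolean quadric polytope [13] on $M$. Any valid inequality $p(x)+\sum_{i\in M}\delta_i(x_i^2-x_i)\ge0$, with $\delta\ge0$, is called internal. This extends a construction in [7].

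The Boolean quadric facets used explicitly in [9] are all *Boros–Hammer* (BH) inequalities [4]. In terms of $\pm1$ variables, a BH inequality reads

$$(v^Tx+v_0)^2\ge1,\qquad v\in\mathbb Z^M,\quad v_0\in\mathbb Z,\quad v_0+\sum_{i\in M}v_i\text{ odd}.\tag{2}$$

An internal inequality obtained from a facet of this type will be called an *internal BH* inequality.

### 2.2 Semidefinite bounds

The closest earlier work is by Luo, Sidiropoulos, Tseng & Zhang [11]. They considered minimising $\|z\|^2$ subject to $n$ constraints $z^TH_iz\ge1$, with each $H_i$ psd. When the $H_i$ have rank one and $Q$ is positive definite, this form covers (1).

Over the reals, they proved that the optimum is at most $27n^2/\pi$ times the semidefinite bound. They also showed, using $n$ equally spaced lines in the plane, that the ratio can be at least $2n^2/\pi^2$. We use the same configuration in Subsection 3.3, and show that it is exactly the worst case for rank-one constraints.

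### 2.3 Plank theorems

A gap excludes a *plank*, the region between two parallel hyperplanes. Coverings by planks have been studied since Bang [2]. We need the following result, conjectured by Fejes Tóth and proved by Jiang & Polyanskii [10]. Other proofs are due to Ortega-Moreno [12] and Zhao [15].

**Zone theorem.** *For any unit vectors $a_1,\ldots,a_n\in\mathbb R^d$, there is a unit vector $w$ such that $|a_i^Tw|\ge\sin(\pi/2n)$ for all $i$.*

Applied directly to a semidefinite solution, this gives the ratio $2\rho_n$. We do not claim that observation as new. The new step is the removal of the factor $2$, which we achieve by applying the theorem in a metric that depends on the objective.

## 3 The Largest Possible Gain

### 3.1 Preliminaries

For $1<u\le\infty$, let $D(u)=\{r\in\mathbb R:1\le|r|\le u\}$. Let $\mathrm{OPT}_u(Q)$ be the infimum of $x^TQx$ over $D(u)^n$, so that $\mathrm{OPT}_\infty(Q)$ is the value of (1). Throughout this section, every domain is $D(\infty)$.

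**Lemma 1** *If $Q\bullet Y+b^Tx\ge\gamma$ is valid for $C$, with $Q$ symmetric, then $Q$ is psd and $\gamma\le\mathrm{OPT}_\infty(Q)$.*

**Proof.** If $w$ has no zero component, then all large multiples of $w$ are feasible, and so $w^TQw\ge0$. Such vectors are dense, so $Q$ is psd. If $x$ is feasible, so is $-x$. Averaging the inequality over these two points gives $x^TQx\ge\gamma$. □

### 3.2 A plank lemma for ellipsoids

The next lemma is the core of the paper.

**Lemma 2** *Let $n,d\ge2$. Let $a_1,\ldots,a_n\in\mathbb R^d$ have norm at least $1$, and let $A$ be a positive definite matrix of order $d$. Then there is a $z\in\mathbb R^d$ such that*

$$|a_i^Tz|\ge1\quad(i=1,\ldots,n)\qquad\text{and}\qquad z^TAz\le\rho_n\operatorname{tr}A.$$

**Proof.** Scale $A$ so that $\operatorname{tr}A=1$, and let $\lambda<1$ be its largest eigenvalue. Put

$$\alpha=\sin^2(\pi/2n),\qquad\beta=1-\alpha,\qquad\kappa=\tfrac12-\alpha.$$

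Then $\rho_n=1/(2\alpha)$. Also $\kappa\ge0$, because $n\ge2$.

Suppose first that $\lambda\le1/2$. Apply the zone theorem to the vectors $a_i/\|a_i\|$, and set $z=w/\sqrt\alpha$. Then $|a_i^Tz|\ge1$ for all $i$, and $z^TAz\le\lambda/\alpha\le\rho_n$.

From now on, suppose that $\lambda>1/2$. Choose orthonormal coordinates in which the first axis is an eigenvector for $\lambda$. Every other eigenvalue is at most $1-\lambda$. So, if we define

$$b_1=\lambda+\kappa,\qquad b_2=1-\lambda+\kappa,\qquad B=\operatorname{diag}(b_1,b_2,\ldots,b_2),$$

then $b_1>b_2>0$, $b_1+b_2=2\beta$, and

$$z^TAz\le z^TBz-\kappa\|z\|^2\qquad(z\in\mathbb R^d).\tag{3}$$

Apply the zone theorem to the unit vectors in the directions $B^{-1/2}a_i$. We obtain a unit vector $w$ such that $p=B^{-1/2}w$ satisfies

$$(a_i^Tp)^2\ge\alpha\,a_i^TB^{-1}a_i\qquad(i=1,\ldots,n).\tag{4}$$

An orthogonal change of the last $d-1$ coordinates preserves $B$ and (3). We can therefore assume that only the first two components of $w$ and $p$ can be non-zero. We regard $w$ and $p$ also as vectors in $\mathbb R^2$, and write $B_0=\operatorname{diag}(b_1,b_2)$.

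*Construction of $z$.* Consider the $2\times2$ matrix

$$G(\mu)=B_0+\mu\left(\alpha^{-1}ww^T-I\right).$$

The matrix $G(b_2)$ is psd, so its determinant is non-negative. On the other hand,

$$\det G(b_1)=\alpha^{-1}b_1(b_2-b_1)w_1^2\le0.$$

Hence there is a $\mu\in[b_2,b_1]$ with $\det G(\mu)=0$. The trace of $G(\mu)$ is $2\beta+2\kappa\mu/\alpha$, which is positive. Thus $G(\mu)=hh^T$ for some $h\in\mathbb R^2$. Set $z=B_0^{-1/2}h$, so that

$$zz^T-I=\mu\left(\alpha^{-1}pp^T-B_0^{-1}\right).\tag{5}$$

We regard $z$ as a vector in $\mathbb R^d$ by appending zeros.

*Feasibility.* The identity (5) serves as a certificate, in the manner of the S-lemma [14]. Fix $i$, and split $a_i$ into $a'\in\mathbb R^2$ and $a''\in\mathbb R^{d-2}$. Using (5), then (4), and then $\mu\ge b_2$, we get

$$\begin{aligned}(a_i^Tz)^2&=\|a'\|^2+\mu\left(\alpha^{-1}(a_i^Tp)^2-a'^TB_0^{-1}a'\right)\\&\ge\|a'\|^2+\frac{\mu}{b_2}\|a''\|^2\ \ge\ \|a_i\|^2\ \ge\ 1.\end{aligned}$$

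*Cost.* First, we have

$$z^TBz=\operatorname{tr}G(\mu)=2\beta+\frac{2\kappa\mu}{\alpha}.\tag{6}$$

Next, take determinants in (5). The left-hand side has eigenvalues $\|z\|^2-1$ and $-1$. The right-hand side equals $\mu B_0^{-1/2}(\alpha^{-1}ww^T-I)B_0^{-1/2}$, and its middle factor has eigenvalues $\beta/\alpha$ and $-1$. Since $b_1b_2\le\beta^2$, it follows that

$$\|z\|^2=1+\frac{\mu^2\beta}{\alpha b_1b_2}\ge1+\frac{\mu^2}{\alpha\beta}.\tag{7}$$

Substitute (6) and (7) into (3), and use $\kappa\ge0$ and $2\mu-\mu^2/\beta\le\beta$. This gives

$$z^TAz\le2\beta-\kappa+\frac\kappa\alpha\left(2\mu-\frac{\mu^2}\beta\right)\le2\beta+\frac{\kappa(\beta-\alpha)}\alpha.$$

Finally, $\beta-\alpha=2\kappa$ and $\alpha\beta=\frac14-\kappa^2$. The last expression therefore equals $(2\alpha\beta+2\kappa^2)/\alpha=1/(2\alpha)=\rho_n$. □

### 3.3 Polygon inequalities

We now give explicit inequalities that approach the limit in Lemma 2. Let $P$ be the matrix of order $n\ge2$ with entries

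$$P_{ij}=\frac2n\cos\frac{(i-j)\pi}n.$$

The vectors $(\cos(j\pi/n))_{j=1}^n$ and $(\sin(j\pi/n))_{j=1}^n$ are orthogonal, and each has squared norm $n/2$. So $P$ is the orthogonal projection onto their span. For $\epsilon>0$, define the positive definite matrix

$$Q_\epsilon=\frac1nP+\frac1{2\epsilon}(I-P).$$

The validity proof below uses the parity argument behind the cycle inequalities for the cut polytope [3].

**Proposition 1** *The "polygon" inequality*

$$Q_\epsilon\bullet Y\ge\frac1{\rho_n^{-1}+\epsilon}\tag{8}$$

*is valid for $C$, whereas $\mathrm{SDP}(Q_\epsilon)\le1$.*

**Proof.** Let $e_1,\ldots,e_n$ be the standard unit vectors. Put $d_j=e_j-e_{j+1}$ for $j<n$, and $d_n=e_n+e_1$. For every $j$, we have $\|d_j\|^2=2$ and

$$d_j^TPd_j=\frac4n\left(1-\cos\frac\pi n\right)=\frac4{n\rho_n}.$$

Since $Q_\epsilon^{-1}=nP+2\epsilon(I-P)$, it follows that $d_j^TQ_\epsilon^{-1}d_j\le4(\rho_n^{-1}+\epsilon)$.

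Let $x$ be feasible. Either two consecutive components of $x$ have opposite signs, or $x_1$ and $x_n$ have the same sign. So $|d_j^Tx|\ge2$ for some $j$. By the Cauchy–Schwarz inequality,

$$4\le\left(x^TQ_\epsilon x\right)\left(d_j^TQ_\epsilon^{-1}d_j\right),$$

which proves (8). The matrix $(n/2)P$ is psd, has unit diagonal, and satisfies $Q_\epsilon\bullet(n/2)P=1$. □

### 3.4 The exact ratio

**Theorem 1** *Let $n\ge2$. For every psd matrix $Q$ of order $n$,*

$$\mathrm{OPT}_\infty(Q)\le\rho_n\,\mathrm{SDP}(Q).$$

*The constant $\rho_n$ cannot be reduced, even if $Q$ is required to be positive definite.*

**Proof.** Let $Y$ be psd with $y_{ii}\ge1$ for all $i$. Write $Y=VV^T$ with $V$ square, and let $a_i^T$ be the $i$th row of $V$. Then $\|a_i\|\ge1$. For $\eta>0$, apply Lemma 2 with $A=V^TQV+\eta I$. The point $x=Vz$ is feasible, and

$$x^TQx\le z^TAz\le\rho_n(Q\bullet Y+n\eta).$$

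Now let $\eta$ tend to zero, and take the infimum over $Y$. The second claim follows from Proposition 1, by letting $\epsilon$ tend to zero. □

The theorem has the following geometric form.

**Corollary 1** *If $n\ge2$ and $Y$ is psd with $y_{ii}\ge\rho_n$ for all $i$, then $(0,Y)\in C$. This fails if $\rho_n$ is replaced by any smaller number.*

**Proof.** Let $Q\bullet Y+b^Tx\ge\gamma$ be any valid inequality. By Lemma 1 and Theorem 1, we have $\gamma\le\rho_n\,Q\bullet(Y/\rho_n)$. So $(0,Y)$ satisfies every valid inequality, and lies in the closed convex set $C$. If $0\le r<\rho_n$, the point $(0,r(n/2)P)$ violates (8) for small $\epsilon$. □

It also settles the real rank-one case of the problem in [11].

**Corollary 2** *Let $n,d\ge2$, and let $h_1,\ldots,h_n\in\mathbb R^d$ be non-zero. Then*

$$\inf\left\{\|z\|^2:\ |h_i^Tz|\ge1\ \forall i\right\}\le\rho_n\inf\left\{\operatorname{tr}Z:\ Z\text{ psd},\ h_i^TZh_i\ge1\ \forall i\right\}.$$

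*For each $n$ and $d$, the constant is best possible.*

**Proof.** Given a feasible $Z=VV^T$, with $V$ square, apply Lemma 2 with $a_i=V^Th_i$ and $A=V^TV+\eta I$. Take the point $Vz$, and let $\eta$ tend to zero.

For sharpness, use the example of [11], in which $h_j=(\cos(j\pi/n),\sin(j\pi/n),0,\ldots,0)$. The matrix $Z=\operatorname{diag}(1,1,0,\ldots,0)$ is feasible and has trace $2$. Every $z$ satisfies $|h_j^Tz|\le\|z\|\sin(\pi/2n)$ for some $j$, so the left-hand side is at least $2\rho_n$. □

## 4 The Gain from Known Inequalities

In this section, every domain is $D(u)$, where $u$ may be finite or infinite. The only gap is $(-1,1)$.

### 4.1 Internal BH inequalities

In [9], the coefficients of an internal inequality are found by sequential lifting, and can be chosen in several ways. For the present domains, each BH facet has a unique best lifting, with a closed form.

Up to scaling, every internal inequality obtained from (2) can be written as

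$$(v^Tx+v_0)^2-1+\sum_{i\in M}\delta_i(x_i^2-1)\ge0\tag{9}$$

for some real numbers $\delta_i$.

**Proposition 2** *Suppose that $|M|\ge2$ and that (2) defines a facet of the Boolean quadric polytope on $M$. Then (9) is valid for $C$ if and only if $\delta_i\ge|v_i|$ for all $i\in M$.*

**Proof.** For sufficiency, let $x$ be feasible and put $\tau_i=|x_i|-1\ge0$. At the vector of signs of $x$, the value of $v^Tx+v_0$ is an odd integer. Hence

$$|v^Tx+v_0|\ge1-\sum_{i\in M}|v_i|\tau_i.$$

Using $r^2\ge2|r|-1$, we get $(v^Tx+v_0)^2-1\ge-2\sum_i|v_i|\tau_i$. Since $x_i^2-1\ge2\tau_i$, the inequality (9) follows.

For necessity, call $x\in\{\pm1\}^M$ a *root* if $v^Tx+v_0=\pm1$. Fix $i\in M$. We claim that some root satisfies

$$v_ix_i(v^Tx+v_0)=-|v_i|.\tag{10}$$

This is clear if $v_i=0$. If $v_i\ne0$ and the claim fails, then the affine function

$$L(x)=v^Tx+v_0-\operatorname{sgn}(v_i)x_i$$

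vanishes at every root. It is not identically zero, since otherwise (2) would read $x_i^2\ge1$, which does not define a facet. Each function $x_jL(x)$ also vanishes at every root.

As (2) defines a facet, the functions on $\{\pm1\}^M$ that have degree at most two and vanish at every root form a one-dimensional space. So each $x_jL(x)$ is a multiple of $L(x)$ on $\{\pm1\}^M$. This means that $L$ is non-zero at only one of these points. But a non-zero affine function is non-zero at half of them at least, and $|M|\ge2$. This proves the claim.

Take a root satisfying (10), and multiply its $i$th component by $1+\tau$, for a small $\tau>0$. The new point is feasible, and the left-hand side of (9) there is $2\tau(\delta_i-|v_i|)+O(\tau^2)$. Validity therefore forces $\delta_i\ge|v_i|$. □

When the gaps are scaled to $(0,1)$, the best lifting takes the form

$$(v^Tx-s)(v^Tx-s-1)+\sum_{i\in M}|v_i|(x_i^2-x_i)\ge0\qquad(s\in\mathbb Z).\tag{11}$$

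It is valid for all domains in which $(0,1)$ is a gap. Inequality (19) of [9] is the case $v=(1,1)$, $s=1$.

**Example 1:** Let $n=3$ and $u=\infty$, and consider the point $(0,r(3/2)P)$. It satisfies the simple gap inequalities if and only if $r\ge1$. It satisfies the lifted triangle inequality

$$(x_1-x_2+x_3)^2+x_1^2+x_2^2+x_3^2\ge4\tag{12}$$

if and only if $r\ge4/3$. By Corollary 1 and its proof, it lies in $C$ if and only if $r\ge2$. □

### 4.2 The families in combination

For $2\le k\le n$, let $\mathrm{REL}_{k,u}(Q)$ be the infimum of $Q\bullet Y$ over the points $(x,Y)$ that satisfy all of the following:

(a) the box inequalities;

(b) the gap inequalities;

(c) the internal BH inequalities, with any number of variables;

(d) the valid inequalities that involve at most $k$ of the original variables.

**Theorem 2** *Let $2\le k\le n$ and $K=\max\{4/3,\rho_k\}$. For every psd matrix $Q$,*

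$$\mathrm{REL}_{k,\infty}(Q)\le K\,\mathrm{SDP}(Q)\qquad\text{and}\qquad\limsup_{u\to\infty}\mathrm{REL}_{k,u}(Q)\le K\,\mathrm{SDP}(Q).$$

*If $n\ge3$, the constant $K$ cannot be reduced.*

**Proof.** Let $Y$ be psd with $y_{ii}\ge1$ for all $i$. Let $\eta>0$, and put $Y^*=KY+\eta I$. We show that $(0,Y^*)$ satisfies (a) to (d) when $u$ is infinite or sufficiently large. Its cost is $K\,Q\bullet Y+\eta\operatorname{tr}Q$, so both bounds will follow. Assume that $u\ge n$ and $u^2\ge n\max_iy^*_{ii}$.

(a) Write $Y^*=\sum_{j=1}^ng_jg_j^T$. The point $(0,Y^*)$ is the average of the lifts of the $2n$ vectors $\pm\sqrt n\,g_j$. All of these vectors lie in $[-u,u]^n$.

(b) At $(0,Y^*)$, a gap inequality reads $v^TY^*v+st\ge0$. This is clear unless $s<0<t$. In that case, since the feasible set is symmetric, every feasible $x$ satisfies $|v^Tx|\ge\max\{|s|,t\}$. So it suffices to find a feasible $x$ with $(v^Tx)^2\le v^TY^*v$.

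Scale and reorder so that $|v_1|=1$ is the largest of the $|v_j|$, and put $\sigma=\sum_{j\ge2}|v_j|\le n-1$. There are three cases.

- If $\sigma=0$, take any feasible $x$ with $x_1=1$.
- If $\sigma>0$ and $u\sigma\ge1$, take $|x_1|=\max\{\sigma,1\}$ and $|x_j|=\max\{1,1/\sigma\}$ for $j\ge2$. Choose the signs so that $v^Tx=0$.
- If $0<u\sigma<1$, take $|x_1|=1$ and $|x_j|=u$ for $j\ge2$. Choose the signs so that $v^Tx=1-u\sigma$. The triangle inequality gives

$$\sqrt{v^TY^*v}\ge\sqrt{y^*_{11}}-\sigma\max_j\sqrt{y^*_{jj}}\ge1-u\sigma.$$

(c) By Proposition 2, and since $y^*_{ii}\ge4/3$, the left-hand side of (9) at $(0,Y^*)$ is at least

$$v_0^2-1+\frac13\sum_{i\in M}|v_i|.$$

This is non-negative if $v_0\ne0$. If $v_0=0$, then $\sum_i|v_i|$ is odd. It cannot be $1$, since (2) defines a facet. So it is at least $3$.

(d) Let $M$ be a set of $k$ indices. Let $C_M(u)$ be the set $C$ for these variables alone, and let $Y_M$ and $Y^*_M$ be the corresponding principal submatrices. By Corollary 1, both $(0,KY_M)$ and $(0,Y^*_M)$ lie in $C_M(\infty)$. This settles the case $u=\infty$.

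We claim that $(0,Y^*_M)$ is an interior point of $C_M(\infty)$. If not, it satisfies some valid inequality $R\bullet Y+b^Tx\ge\gamma$ at equality, with $R$ symmetric and $(R,b)\ne0$. By Lemma 1, $R$ is psd. Validity at $(0,KY_M)$ gives $\eta\operatorname{tr}R\le0$, so $R=0$ and $\gamma=0$. But then $b^Tx\ge0$ for all feasible $x$, which forces $b=0$. This proves the claim.

A convex set and its closure have the same interior. So $(0,Y^*_M)$ is a convex combination of finitely many lifts of points in $D(\infty)^M$. These points lie in $D(u)^M$ once $u$ is large enough. Since there are finitely many sets $M$, one threshold serves for all of them.

It remains to show that $K$ cannot be reduced. If $k\ge3$, then $K=\rho_k$. Take the matrix $Q_\epsilon$ of order $k$, padded with zeros, and use Proposition 1. If $k=2$, then $K=4/3$. Take the matrix of the quadratic form in (12), padded with zeros. Its semidefinite bound is at most $3$, by Example 1 with $r=1$, whereas (12) is an internal BH inequality and gives the bound $4$. □

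The continuous relaxation has value zero, so $\mathrm{REL}_{k,u}(Q)/\mathrm{OPT}_u(Q)$ is the proportion of the integrality gap that is closed.

**Corollary 3** *Let $2\le k\le n$ and $\theta>0$. There is a positive definite matrix $Q$ such that, for $u=\infty$ and for all sufficiently large finite $u$,*

$$\frac{\mathrm{REL}_{k,u}(Q)}{\mathrm{OPT}_u(Q)}\le\frac{\max\{4/3,\rho_k\}}{\rho_n}+\theta\le\left(\frac{\pi k}{2n}\right)^2+\theta.$$

**Proof.** Take $Q=Q_\epsilon$ with $\epsilon$ small. Apply Proposition 1 and Theorem 2, noting that $\mathrm{OPT}_u(Q)\ge\mathrm{OPT}_\infty(Q)$. For the last inequality, use $\rho_n\ge2n^2/\pi^2$ and $\max\{4/3,\rho_k\}\le k^2/2$. □

For $k=2$ and $u=\infty$, the smallest proportion that can be closed thus lies between $1/\rho_n$ and $4/(3\rho_n)$. With $n=25$, it is between $0.78\%$ and $1.06\%$.

## 5 Two-Variable Examples

We now show that there is no guarantee outside the centred case. When $n=2$, the Boolean quadric polytope has four facets, all of BH type. They are given by

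$$x_1x_2\ge0,\qquad(1-x_1)(1-x_2)\ge0,\qquad x_1(1-x_2)\ge0,\qquad x_2(1-x_1)\ge0.\tag{13}$$

So the results below cover every inequality listed in Subsection 2.1. In both examples, the objective is strictly convex and the continuous relaxation has value $0$.

### 5.1 An off-centre minimiser

**Proposition 3** *Let $D_1=D_2=\mathbb R\setminus(0,1)$ and $0<\eta<1/4$. The minimum of*

$$\eta^{-2}(x_1+x_2-\eta)^2+(x_1-x_2)^2$$

*over $D_1\times D_2$ is $1$. The box, gap and internal inequalities together give a bound of at most $4\eta$.*

**Proof.** If $x_1$ and $x_2$ lie on the same side of the gap, the first term is at least $1$. Otherwise, the second term is at least $1$. The origin has cost $1$.

Let $g=(1,-1)^T$, $x^*=(\eta/2,\eta/2)^T$ and $Y^*=x^*x^{*T}+\eta gg^T$. This point has cost $4\eta$. It is the average of the lifts of $x^*\pm\sqrt\eta\,g$, so it satisfies the box inequalities.

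If $v_1v_2\ne0$, then $v^Tx$ takes every real value on $D_1\times D_2$. So every gap inequality that is not a box inequality has the form $(x_i-s)(x_i-t)\ge0$, with $0\le s<t\le1$. At our point, its left-hand side is $\eta+(\eta/2-s)(\eta/2-t)\ge\eta/2$. In particular, $y^*_{ii}-x^*_i\ge\eta/2$.

By Proposition 2, it remains to check (11) for the four facets (13). These correspond to $v=(1,1)$ with $s\in\{0,1\}$, and $v=(1,-1)$ with $s\in\{0,-1\}$. The first term of (11) takes the values $\eta(\eta-1)$, $(\eta-1)(\eta-2)$, $4\eta$ and $4\eta$, respectively. The remaining terms add up to at least $\eta$. □

### 5.2 Semi-continuous variables

**Proposition 4** *Let $D_1=D_2=\{0\}\cup[1,u]$, with $3<u<\infty$. The minimum of*

$$(2x_2-1-ux_1)^2+x_1^2$$

*over $D_1\times D_2$ is $1$. The box, gap and internal inequalities together give a bound of at most $(u-2)^{-2}$.*

**Proof.** If $x_1=0$, the first term is at least $1$. Otherwise, the second term is at least $1$. The origin has cost $1$.

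Let $x^0=(0,1/2)$ and $x^1=(1,(u+1)/2)$. These points have costs $0$ and $1$, and $x^1$ is feasible. Put $\epsilon=(u-2)^{-2}$, and combine their lifts with weights $1-\epsilon$ and $\epsilon$. The resulting point has cost $\epsilon$. We must show that

$$(1-\epsilon)q(x^0)+\epsilon q(x^1)\ge0\tag{14}$$

for each inequality $q(x)\ge0$ in the three families. This is clear for box inequalities.

Let $q(x)=(v^Tx-s)(v^Tx-t)$ define a gap inequality. We can assume that $q(x^0)<0$. Then $v_2\ne0$, since the origin is feasible, and we scale so that $v_2=1$. As $(0,0)$ and $(0,1)$ are feasible, we have $0\le s<1/2<t\le1$. Hence $q(x^0)\ge-1/4$.

At the feasible points with $x_1=1$, the function $v^Tx$ takes all values in $[v_1+1,v_1+u]$. This interval cannot contain $1/2$, so $v_1>-1/2$ or $v_1<1/2-u$. In either case, $v^Tx^1$ is at distance at least $u/2-1$ from $[0,1]$. Thus $\epsilon q(x^1)\ge1/4$, and (14) holds.

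Finally, let $q(x)=p(x)+\sum_i\delta_i(x_i^2-x_i)$ define an internal inequality, where $p$ is one of the products in (13). Then $q(x^0)\ge-\delta_2/4$. We claim that

$$q(1,x_2)\ge\delta_2(x_2-1)^2\qquad(1\le x_2\le u).$$

This is immediate unless $p(x)=x_1(1-x_2)$. In that case, $q(1,x_2)=(x_2-1)(\delta_2x_2-1)$. Validity just above $x_2=1$ forces $\delta_2\ge1$, and the claim follows. So $\epsilon q(x^1)\ge\epsilon\delta_2(u-1)^2/4\ge\delta_2/4$, and (14) holds again. □

## 6 Conclusion

For centred instances with $n\ge2$ variables, valid inequalities can improve the semidefinite bound by a factor arbitrarily close to $1/(1-\cos(\pi/n))$, but never by more. The gap and internal BH inequalities achieve at most $4/3$. The polygon inequalities approach the limit, and any valid inequalities that gain a factor of order $n^2$ must include some with $\Omega(n)$ variables.

Three questions remain open. First, Theorem 2 does not cover internal inequalities obtained from non-BH facets with more than $k$ variables, and we do not know how much these can gain. Second, we do not know whether the inequalities in $k$ variables always close a proportion $\Omega(k^2/n^2)$ of the integrality gap of a centred instance. Third, we do not know whether the constant $\rho_n$ remains correct for the constraints of higher rank allowed in [11].
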